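\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ph}{\hat\Psi}
\newcommand{\VJK}{\widehat V_{\mathrm{JK}}}
\newcommand{\VBC}{\widehat V_{\mathrm{BC}}}
\newcommand{\VCA}{\widehat V_{\mathrm{CA}}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\seeproof}[1]{\noindent\emph{Proof.} See Supplement #1.\par\medskip}

\begin{document}
\title{Variance Inference Without Asymptotic Normality for Estimators with Second-Order Remainders}
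\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wu (2026) justify jackknife inference for estimators with non-negligible remainders under three conditions: a linear leave-one-out approximation, a negligible cross term, and a central limit theorem. A quadratic remainder can violate all three. We construct a Wald interval that needs none of them and is asymptotically valid for quadratic remainders of any size, rank and spectrum. Its variance estimator is computed from the eigenvalues of the matrix of delete-two differences. Small eigenvalues are used to remove the bias of the jackknife, and the largest squared eigenvalue is added with weight $(1+z^2)^2/4$, where $z\ge\sqrt3$ is the normal critical value. No smaller weight is valid. A second interval has no tuning parameter, is valid on the same class, and has the oracle length whenever the central limit theorem holds. When that theorem fails, the variance cannot be estimated consistently over contiguous alternatives. We also determine the worst-case coverage of the ordinary jackknife interval, about $0.78$ at nominal level $0.95$. The results rest on a sharp, dimension-free inequality for self-normalized Gaussian quadratic forms.
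\end{abstract}

\section{Introduction}

Many semiparametric estimators of a target $\Psi_0$ are studied through the expansion
\begin{equation}\label{eq:vm}
 \Ph-\Psi_0=\frac1n\sum_{i=1}^nD^*(O_i)+R_{\mathrm{rem}},
\end{equation}
in which $D^*$ is an influence function and $R_{\mathrm{rem}}$ is bilinear in two nuisance errors. Li and Wu (2026) consider the near-boundary regime $n\Var(R_{\mathrm{rem}})\to c_R>0$, where the sandwich misses part of the variance. Their Theorem~5.1 shows that the jackknife recovers the total variance if the leave-one-out remainders admit a linearization with the right second moment and the two terms in~\eqref{eq:vm} are asymptotically uncorrelated. Their Theorem~5.4 obtains a valid interval by also assuming that $\Ph$ is asymptotically normal.

These conditions exclude the simplest second-order remainders. A product of two high-dimensional sample means is counted twice by the jackknife, as Li and Wu observe in their Supplement S10. A product of two low-dimensional means has a non-normal limit, and the jackknife then has a random limit. In applications the effective dimension of the remainder is unknown.

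This paper treats both cases, and everything between them, with one procedure. The procedure uses only refits of the estimator. It requires neither the influence function nor the form, rank or rate of the remainder. Theorems~\ref{thm:main} and~\ref{thm:free} are the main results. They give coverage with no central limit theorem and no condition on the cross term, and they recover the total variance in the normal case. Grouping the observations reduces the number of refits and removes the need for stability under single deletions (Section~\ref{sec:cluster}).

Corrections based on second differences go back to Hinkley (1978) and Efron and Stein (1981). Under normal limits, non-negligible quadratic terms are handled by Cattaneo et al.\ (2014) and Matsushita and Otsu (2021). Among recent papers, Chernozhukov and Shi (2026) compute the jackknife inflation for higher-order debiased estimators, Li, Ertefaie and van der Laan (2026) study the grouped jackknife under asymptotic linearity, and Le Minh (2026) characterizes when Gaussian inference is valid for $U$-statistics of exchangeable arrays. Our concern is coverage outside the Gaussian regime.

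The closest earlier work is Kline et al.\ (2020), which builds on the curvature bounds of Andrews and Mikusheva (2016). It treats a known quadratic form in regression coefficients with a fixed number of dominant eigenvalues. Here the form is unknown, and no gap in its spectrum is assumed. Menzel (2021) and Davezies et al.\ (2025) handle non-normal limits under two-way clustering. The HulC of Kuchibhotla et al.\ (2024) avoids normality through a bound on median bias, but is longer than the Wald interval even for linear estimators.

\section{Setup and the Second-Order Regime}\label{sec:setup}

\subsection{Deletion differences}

Let $\Ph^{(-i)}$ and $\Ph^{(-ij)}$ be the estimator refitted without one or two observations, and let $\bar\Psi=n^{-1}\sum_i\Ph^{(-i)}$.

\begin{definition}[Delete-Two Matrix]
The symmetric $n\times n$ matrix $\widehat H$ has zero diagonal and entries
\[
 \widehat H_{ij}=\Ph-\Ph^{(-i)}-\Ph^{(-j)}+\Ph^{(-ij)},\qquad i\ne j.
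\]
Its eigenvalues are $\hat\lambda_1,\ldots,\hat\lambda_n$, in decreasing order of absolute value. The jackknife and the bias-corrected jackknife are
\[
 \VJK=\frac{n-1}{n}\sum_i(\Ph^{(-i)}-\bar\Psi)^2,\qquad
 \VBC=\VJK-\frac12\sum_j\hat\lambda_j^2 .
\]
\end{definition}

\subsection{Regularity Conditions}

\begin{assumption}[Triangular Sampling]\label{a:iid}
The observations $O_1,\ldots,O_n$ are i.i.d.\ from $P_0$. The sample space, $P_0$, the target and the estimator may all depend on $n$.
\end{assumption}

Write $\|\cdot\|$ for the norm of $L^2(P_0)$ or $L^2(P_0^2)$. Let $\psi_n$ be a centered function, and let $k_n$ be a symmetric kernel with $\EE k_n(x,O)=0$ for all $x$. Put $k_{ij}=k_n(O_i,O_j)$ and
\[
 L_n=\frac1n\sum_i\psi_n(O_i)+\frac1{n^2}\sum_{i<j}k_{ij},\qquad
 \sigma_n^2=\frac{\|\psi_n\|^2}{n}+\frac{\|k_n\|^2}{2n^2}\in(0,\infty).
\]

\begin{assumption}[Second-Order Expansion]\label{a:exp}
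For some such $\psi_n$ and $k_n$, with $g_i=n^{-1}\psi_n(O_i)+n^{-2}\sum_{j\ne i}k_{ij}$:
\begin{enumerate}[label=\alph*.]
\item $\Ph-\Psi_0=L_n+o_P(\sigma_n)$;
\item $\sum_i(\Ph-\Ph^{(-i)}-g_i)^2=o_P(\sigma_n^2)$;
\item $\sum_{i\ne j}(\widehat H_{ij}-n^{-2}k_{ij})^2=o_P(\sigma_n^2)$.
\end{enumerate}
\end{assumption}

Define the normalized functions $f=\psi_n/(\sqrt n\,\sigma_n)$ and $w=k_n/(n\sigma_n)$, so that $\|f\|^2+\|w\|^2/2=1$. Let $\kappa(x)=\EE w(x,O)^2$.

\begin{assumption}[Lyapunov Condition]\label{a:mom}
$\delta_n:=n^{-1}\EE f^4+n^{-1}\EE\kappa^2+n^{-2}\EE w^4\to0$.
\end{assumption}

Let $W$ be the integral operator with kernel $w$, and let $h_{n1},h_{n2},\ldots$ be its eigenvalues in decreasing order of absolute value. We call $v_n=\|w\|^2/2$ the \emph{quadratic share} and $|h_{n1}|$ the \emph{curvature}. The assumptions restrict neither quantity.

\begin{remark}[Relation to the conditions of Li and Wu]
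The function $\psi_n$ need not equal $D^*$, so the cross term is unrestricted. If the error in (a) is also negligible in $L^2$, then $\Var(\Ph)/\sigma_n^2\to1$. When $k_n=0$, part (b) is a mean-square version of the uniform linearization in their Assumption~5.1. Part (c) is an additional requirement on double deletions. Section~\ref{sec:cluster} shows how to dispense with both (b) and (c).
\end{remark}

\begin{lemma}[A Sufficient Condition]\label{lem:suff}
Suppose that on every retained set $S$ of size $m\ge n-2$ the estimator equals
\[
 \theta_n+\frac1m\sum_{i\in S}\psi_n(O_i)
 +\frac1{m^2}\Bigl\{\sum_{i<j,\ i,j\in S}k_{ij}+\sum_{i\in S}d_n(O_i)\Bigr\}+r_S ,
\]
where $\theta_n+\EE d_n/n-\Psi_0=o(\sigma_n)$, $\EE d_n^2=o(n^3\sigma_n^2)$ and $\max_S|r_S|=o_P(\sigma_n/n)$. Then Assumption~\ref{a:exp} holds.
\end{lemma}
\seeproof{S5.1}

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, and
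\[
 z=\Phi^{-1}(1-\alpha/2),\qquad c_z=\frac{(1+z^2)^2}{4}.
\]

\section{A Dimension-Free Gaussian Inequality}\label{sec:gauss}

\subsection{Reduction to low dimension}

A Gaussian vector can be written as a mixture of low-dimensional Gaussian vectors without changing prescribed expectations. The following lemma is a form of the stochastic localization of Eldan (2013). Low-rank Gaussian decompositions appear in Klartag (2018), and localization that preserves an expectation is used by Eldan et al.\ (2022).

\begin{lemma}[Mean-Preserving Decomposition]\label{lem:loc}
Let $Z\sim N(0,I_N)$ and let $F_1,\ldots,F_r$ be polynomials on $\mathbb R^N$. There are a random vector $x$ and a random $N\times r$ matrix $B$ with $\|B\|_{\mathrm{op}}\le1$ such that, for $\xi\sim N(0,I_r)$ independent of $(x,B)$,
\[
 x+B\xi\sim N(0,I_N),\qquad
 \EE\{F_l(x+B\xi)\mid x,B\}=\EE F_l(Z)\quad\text{a.s.},\quad l=1,\ldots,r.
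\]
\end{lemma}
\seeproof{S1}

\subsection{Self-normalized quadratic forms}

For a vector $a$ and a symmetric matrix $H$, put
\[
 Q=a^\top Z+\tfrac12(Z^\top HZ-\tr H),\qquad
 G=|\nabla Q|^2=|a+HZ|^2,\qquad h=\|H\|_{\mathrm{op}}.
\]

\begin{theorem}[Self-Normalized Bounds]\label{thm:gauss}
The following hold in every dimension, for all $a$ and $H$.
\begin{enumerate}[label=\roman*.]
\item If $z\ge\sqrt3$, then $\PP\{Q^2>z^2(G+c_zh^2)\}\le\alpha$. The constant $c_z$ cannot be lowered, even in dimension one.
\item If $z>0$ and $C\ge4z^2+5.7z+5.3$, then
\[
 \PP\bigl\{|Q|>z\,(G-\tfrac12\tr H^2)_+^{1/2}+Ch\bigr\}\le\alpha .
\]
\end{enumerate}
\end{theorem}
\seeproof{S2}

Both bounds keep the exact normal quantile, and both penalties involve only the operator norm. In part (ii), $G-\frac12\tr H^2$ is unbiased for $\Var(Q)$.

\section{Variance Consistency: A Characterization}\label{sec:var}

This section identifies when the variance can be estimated. The arguments adapt standard theory for degenerate $U$-statistics (Hall, 1984; de Jong, 1987) and kernel matrices (Koltchinskii and Gin\'e, 2000).

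\begin{proposition}[Joint Limits]\label{prop:lim}
Under Assumptions~\ref{a:iid}--\ref{a:mom}, every subsequence has a further subsequence with the following properties. The limits $h_j=\lim h_{nj}$ and $v=\lim v_n$ exist, and $v_0:=v-\frac12\sum_jh_j^2\ge0$. For some constants $a_0,a_1,\ldots$ and independent standard normal $Z_0,Z_1,\ldots$, the variables
\[
 Q=a_0Z_0+\sum_{j\ge1}\{a_jZ_j+\tfrac12h_j(Z_j^2-1)\},\qquad
 G=a_0^2+\sum_{j\ge1}(a_j+h_jZ_j)^2
\]
satisfy $\Var(Q)=1$ and
\[
 \Bigl(\frac{\Ph-\Psi_0}{\sigma_n},\frac{\VJK}{\sigma_n^2}\Bigr)\Rightarrow(Q,\,G+v_0).
\]
Moreover, $|\hat\lambda_j|/\sigma_n\toP|h_j|$ for each $j$, and $\sum_j\hat\lambda_j^2/(2\sigma_n^2)\toP v$.
\end{proposition}
\seeproof{S3}

\begin{theorem}[Variance Consistency]\label{thm:var}
Under Assumptions~\ref{a:iid}--\ref{a:mom}:
\begin{enumerate}[label=\roman*.]
\item $\VJK/\sigma_n^2\toP1$ if and only if $v_n\to0$.
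\item The three statements $\VBC/\sigma_n^2\toP1$, $(\Ph-\Psi_0)/\sigma_n\Rightarrow N(0,1)$ and $h_{n1}\to0$ are equivalent.
\end{enumerate}
\end{theorem}
\seeproof{S4.1}

Within this class, therefore, the consistency result of Li and Wu applies only to remainders that are asymptotically linear. Le Minh (2026) proves an analogue of part (ii) for exchangeable arrays. The next result, in the spirit of Menzel (2021), shows that no other variance estimator repairs the failure in part (ii).

\begin{proposition}[Non-Estimability]\label{prop:imp}
Suppose Assumptions~\ref{a:iid} and~\ref{a:mom} hold and $h_{n1}\not\to0$. Along a subsequence there are laws $P_1$, with $P_1^n$ contiguous to $P_0^n$, such that no statistic is ratio-consistent for $\Var(L_n)$ under both $P_0$ and $P_1$.
\end{proposition}
\seeproof{S4.2}

\section{Curvature-Adjusted Confidence Intervals}\label{sec:ci}

\subsection{The Curvature-Adjusted Jackknife}

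Proposition~\ref{prop:lim} shows that the jackknife has two separate defects. Vanishing eigenvalues inflate it by the constant $v_0$. Non-vanishing eigenvalues make it random. We subtract the first effect and add a penalty for the second.

\begin{definition}[Curvature-Adjusted Variance]
For a deterministic sequence $0\le\tau_n\to0$, let
\[
 \widehat B=\frac12\sum_j\hat\lambda_j^2\,\mathbf 1\{\hat\lambda_j^2\le\tau_n^2\VJK\},\qquad
 \VCA=(\VJK-\widehat B)_++c_z\hat\lambda_1^2 .
\]
\end{definition}

Put $\rho_n=\tr W^4+\delta_n$. Since $h_{n1}^4\le\tr W^4\le2h_{n1}^2$, the central limit theorem holds exactly when $\rho_n\to0$.

\begin{theorem}[Wald Validity Without a Central Limit Theorem]\label{thm:main}
Suppose Assumptions~\ref{a:iid}--\ref{a:mom} hold and $z\ge\sqrt3$.
\begin{enumerate}[label=\roman*.]
\item \emph{(Validity.)} For every $\tau_n\to0$, we have $\VCA=O_P(\sigma_n^2)$ and
\[
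 \liminf_{n\to\infty}\PP\Bigl(|\Ph-\Psi_0|\le z\sqrt{\VCA}\Bigr)\ge1-\alpha .
\]
\item \emph{(Exactness.)} If $\rho_n=o(\tau_n^2)$, then $\VCA/\sigma_n^2\toP1$ and the coverage tends to $1-\alpha$.
\item \emph{(Sharpness.)} If $c_z$ is replaced by any $c\in[0,c_z)$, the coverage bound in (i) fails for some estimator satisfying the assumptions.
\end{enumerate}
\end{theorem}
\seeproof{S4.3}

The restriction $z\ge\sqrt3$ allows all levels from $91.7\%$ upward. At $95\%$, $c_z\approx5.86$. The choice $\tau_n=1/\log n$ gives exactness whenever $\rho_n$ vanishes at a polynomial rate. Because $P_0$ may vary with $n$, the coverage bound is uniform over any class of laws in which every sequence satisfies the assumptions.

\subsection{An interval without a threshold}

The rate condition in part (ii) can be removed, at the price of a larger penalty.

\begin{theorem}[Tuning-Free Adaptation]\label{thm:free}
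Suppose Assumptions~\ref{a:iid}--\ref{a:mom} hold and $\alpha\in(0,1)$. Define
\[
 \hat r=z\,(\VBC)_+^{1/2}+(4z^2+6z+6)\,|\hat\lambda_1| .
\]
Then $\hat r=O_P(\sigma_n)$ and $\liminf_n\PP(|\Ph-\Psi_0|\le\hat r)\ge1-\alpha$. Whenever $(\Ph-\Psi_0)/\sigma_n\Rightarrow N(0,1)$, we also have $\hat r/(z\sigma_n)\toP1$.
\end{theorem}
\seeproof{S4.4}

An interval of oracle length yields a consistent variance estimator. Proposition~\ref{prop:imp} therefore shows that the last assertion cannot be extended, locally uniformly, to a non-normal limit. The penalty constant here is not optimized.

\subsection{Comparison with the ordinary jackknife}

\begin{proposition}[Worst-Case Jackknife Coverage]\label{prop:worst}
Over all sequences satisfying Assumptions~\ref{a:iid}--\ref{a:mom}, the infimum of $\liminf_n\PP(|\Ph-\Psi_0|\le z\VJK^{1/2})$ equals
\[
 \pi(z)=\inf_{\mu\ge0}\PP\Bigl\{\Bigl|\,|\xi+\mu|-\sqrt{\mu^2+1+z^2}\,\Bigr|\le z\Bigr\},\qquad\xi\sim N(0,1).
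\]
\end{proposition}
\seeproof{S4.4}

Numerically $\pi(1.96)\approx0.78$, attained near $\mu=1$. The upward bias of the jackknife variance thus does not protect coverage.

\section{Extension to Clustered and Grouped Data}\label{sec:cluster}

For i.i.d.\ clusters, the results apply with clusters as the units. Artificial clusters are also useful. Split $n=JM$ observations into $J$ groups of size $M$ and delete whole groups, which takes $J(J+1)/2$ refits.

\begin{proposition}[Grouping Replaces Deletion Stability]\label{prop:group}
Suppose Assumptions~\ref{a:iid} and~\ref{a:mom} hold. For $n/2\le m\le n$, write the estimator computed from $m$ observations as
\[
 \Psi_0+\frac1m\sum_{i\le m}\psi_n(O_i)+\frac1{m^2}\sum_{i<j\le m}k_{ij}+r_m ,
\]
and suppose $\max_m\PP(|r_m|>\epsilon_n\sigma_n)\le\epsilon_n$. If $J\to\infty$ and $J^2\epsilon_n\to0$, then Assumptions~\ref{a:iid}--\ref{a:mom} hold for the $J$ groups. The quantities $\sigma_n$ and $h_{nj}$ are unchanged, and the Lyapunov quantity becomes $O(\delta_n+1/J)$.
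\end{proposition}
\seeproof{S5.2}

A sequence $\epsilon_n\to0$ exists whenever $r_m=o_P(\sigma_n)$ uniformly in $m$. With slowly growing $J$, the results therefore cover non-smooth estimators for which no leave-one-out linearization is available.

\section{Illustration: Bilinear Remainders}

Let $R_{\mathrm{rem}}=\langle\hat\eta_1-\eta_1^0,\hat\eta_2-\eta_2^0\rangle$ for a deterministic bounded bilinear form. Suppose the nuisance fits are linear, so that on $m$ observations $\hat\eta_l-\eta_l^0=\beta_l+m^{-1}\sum_iu_l(O_i)$ with $u_l$ centered. Then~\eqref{eq:vm} has the form in Lemma~\ref{lem:suff}, with $\theta_n=\Psi_0+\langle\beta_1,\beta_2\rangle$, $r_S=0$ and
\begin{gather*}
 \psi_n=D^*+\langle u_1,\beta_2\rangle+\langle\beta_1,u_2\rangle,\qquad d_n=\langle u_1,u_2\rangle,\\
 k_n(x,y)=\langle u_1(x),u_2(y)\rangle+\langle u_1(y),u_2(x)\rangle .
\end{gather*}
What remains to be checked is negligible bias and the stated moment bounds.

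In particular, let $X_i$, $U_i$ and $V_i$ be independent and Gaussian with arbitrary means, where $U_i,V_i\in\mathbb R^p$ have identity covariance. Estimate $\mu_X+\mu_U^\top\Lambda\mu_V$ by $\bar X+\bar U^\top\Lambda\bar V$. Here $\EE d_n=0$ and $\EE d_n^2=\|k_n\|^2/2\le n^2\sigma_n^2$. Gaussian polynomials of degree two have bounded kurtosis, so $\delta_n=O(1/n)$. Both intervals are therefore valid uniformly over the means, the dimension and the matrix $\Lambda$.

The example in Supplement S10 of Li and Wu has zero means, $\Lambda=I$ and $p/n\to\kappa_{\mathrm G}>0$. Then $\rho_n=O(1/n)$. If $n\tau_n^2\to\infty$, Theorem~\ref{thm:main} gives the correct limit $n\VCA\toP\Var(X_1)+\kappa_{\mathrm G}$, whereas $n\VJK\toP\Var(X_1)+2\kappa_{\mathrm G}$.

\section{Discussion}

For quadratic remainders, valid inference requires neither normality nor a consistent variance estimator. The size of the remainder determines whether the jackknife is biased, and its curvature determines whether the variance is estimable at all. The delete-two matrix measures both.

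The theory assumes that Hoeffding components of order three and higher are negligible. It does not cover nonlinear nuisance fits whose higher-order components survive, as can happen when the dimension is proportional to $n$. The coverage statements are asymptotic, and we have not studied them by simulation. Open questions include the extension to higher orders, the best constant in Theorem~\ref{thm:free}, and the best weight when $z<\sqrt3$.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}\small
\item Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84.
\item Cattaneo, M., Crump, R. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory} 30.
\item Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.
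\item Davezies, L., D'Haultf{\oe}uille, X. and Guyonvarch, Y. (2025). Analytic inference with two-way clustering. Preprint.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.
\item Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14.
\item Hall, P. and Heyde, C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
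\item Hinkley, D. (1978). Improving the jackknife with special reference to correlation estimation. \emph{Biometrika} 65.
\item Kaplan, D. and Liu, X. (2024). Confidence intervals for intentionally biased estimators. \emph{Econometric Reviews} 43.
\item Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. \emph{J. Geom. Anal.} 28.
\item Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Koltchinskii, V. and Gin\'e, E. (2000). Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6.
\item Kuchibhotla, A., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86.
\item Le Minh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
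\item Li, L. and Wu, P. (2026). Variance inference beyond the sandwich for estimators with second-order remainders. arXiv:2603.14561.
\item Li, Y., Ertefaie, A. and van der Laan, M. (2026). The $V$-fold jackknife for semiparametric inference. arXiv:2607.22493.
\item Matsushita, Y. and Otsu, T. (2021). Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. \emph{Biometrika} 108.
\item Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89.
\end{list}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:loc} (Mean-Preserving Decomposition)}

For $x\in\mathbb R^N$ and $0\preceq C\preceq I$, let $M_l(x,C)=\EE F_l(x+C^{1/2}Z)$. This is a polynomial in the entries of $x$ and $C$. Fix $\epsilon\in(0,1)$ and run the following chain from $(x,C)=(0,I)$.

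If $C$ has at most $r$ eigenvalues that are at least $\epsilon$, stop. Otherwise choose, measurably, a unit vector $u$ in the span of the corresponding eigenvectors that is orthogonal to the $r$ vectors $\nabla_xM_l(x,C)$. Draw a new standard normal $\eta$ and move to
\[
 x'=x+\sqrt\epsilon\,\eta u,\qquad C'=C-\epsilon uu^\top .
\]
The choice of $u$ ensures $C'\succeq0$. Each step lowers the trace by $\epsilon$, so there are at most $N/\epsilon$ steps.

Averaging the law $N(x',C')$ over $\eta$ gives $N(x,C)$. Hence the mixture of these laws is standard normal at every step, and $M_l(x,C)$ is a martingale. By Jensen's inequality, every moment of $|x|$ of order at least one is bounded by that of $|Z|$.

Since $u^\top\nabla_xM_l(x,C)=0$, Taylor's formula gives
\[
 |M_l(x',C')-M_l(x,C)|\le K\epsilon\,(1+|x|+|\eta|)^K
\]
for a constant $K$ free of $\epsilon$. The increments are orthogonal, so at the final state
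\[
 \EE\{M_l(x,C)-\EE F_l(Z)\}^2\le(N/\epsilon)\,O(\epsilon^2)=O(\epsilon).
\]

The final states are tight as $\epsilon\to0$. Let $(x,C)$ be a weak limit point. By continuous mapping, $C$ has rank at most $r$, $M_l(x,C)=\EE F_l(Z)$ almost surely, and $x+C^{1/2}Z$ is standard normal for an independent $Z$. Take an $N\times r$ matrix $B$ with $BB^\top=C$. \qed

\section{Proof of Theorem~\ref{thm:gauss} (Self-Normalized Bounds)}

\subsection*{S2.1\; The sharp bound}

\emph{Step 1: reduction to one variable.}
Apply Lemma~\ref{lem:loc} with $r=1$ and $F_1=Q$. Given $(x,B)$, the variable $Q(x+B\xi)$ is a quadratic polynomial in $\xi$ with mean zero. By the chain rule and $|B|\le1$,
\begin{equation}\label{eq:needle}
 Q=a'\xi+\tfrac12h'(\xi^2-1),\qquad |h'|=|B^\top HB|\le h,\qquad (a'+h'\xi)^2\le G.
\end{equation}
It therefore suffices to prove (i) in dimension one. The case $h'=0$ is immediate. Otherwise, scaling and changes of sign reduce to $h'=1$ and $a'=\mu\ge0$.

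\smallskip\noindent\emph{Step 2: the acceptance region.}
For a general $c\ge0$, put
\[
 X=\mu+\xi,\qquad Y=\sqrt{X^2+c},\qquad \omega=\sqrt{\mu^2+1+c+z^2}.
\]
Then $2Q=Y^2-\omega^2+z^2$. Since $\omega>z$,
\begin{equation}\label{eq:accept}
 \mathcal A:=\{Q^2\le z^2(X^2+c)\}=\{\omega-z\le Y\le\omega+z\}.
\end{equation}
Let $x_+=\{(\omega+z)^2-c\}^{1/2}$. We have $x_+^2=\mu^2+1+2z^2+2z\omega$, so $x_+\ge\mu+z$. If $\omega-z\le\sqrt c$, then $\mathcal A=\{|X|\le x_+\}$ contains $\{|\xi|\le z\}$, and we are done.

Otherwise put $x_-=\{(\omega-z)^2-c\}^{1/2}$ and
\[
 m=\frac{x_++x_-}{2},\qquad \ell=\frac{x_+-x_-}{2},\qquad t=m-\mu .
\]
Then $\mathcal A\cap\{X>0\}=\{|\xi-t|\le\ell\}$. Direct calculation gives
\begin{equation}\label{eq:alg}
 m\ell=\omega z,\qquad m^2+\ell^2=\mu^2+1+2z^2,\qquad (m^2-z^2)(\ell^2-z^2)=cz^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the widening offsets the shift.}
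Take $c=c_z$. Since $m\ell>z^2$, the last identity in~\eqref{eq:alg} gives $m>\ell>z$. If $t\le0$, then $t-\ell\le-z$ and $t+\ell=x_+-\mu\ge z$, so again $\mathcal A$ contains $\{|\xi|\le z\}$.

Suppose $t>0$, and let $y=(m^2-z^2)^{1/2}$. By~\eqref{eq:alg},
\[
 \ell^2=z^2(1+c_z/y^2),\qquad y^4\ge c_zz^2\ge1,\qquad \mu^2\ge y^2-1 .
\]
Hence $m+\mu\ge\sqrt{y^2+3}+\sqrt{y^2-1}\ge2y$, where the last inequality follows by squaring. Consequently
\[
 t=\frac{1+2z^2-\ell^2}{m+\mu}\le\frac{1+z^2}{2y}=\frac{\sqrt{c_z}}{y},
 \qquad\text{so}\qquad \ell\ge z\sqrt{1+t^2}.
\]

\smallskip\noindent\emph{Step 4: a scalar inequality.}
It remains to show that $q(t)=\PP(|\xi-t|>z\sqrt{1+t^2})$ is at most $q(0)=\alpha$. This fact also underlies Kaplan and Liu (2024); we include a proof. Put $b=z\sqrt{1+t^2}$ and $s=db/dt=zt/\sqrt{1+t^2}$. Then
\[
 q'(t)=(1-s)\phi(b-t)-(1+s)\phi(b+t).
\]
This is negative if $s\ge1$. If $s<1$, it is nonpositive exactly when $bt\le\operatorname{artanh}s$. Since $z^{2j}\ge3^j\ge2j+1$,
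\[
 bt=\frac{s}{1-s^2/z^2}=\sum_{j\ge0}\frac{s^{2j+1}}{z^{2j}}
 \le\sum_{j\ge0}\frac{s^{2j+1}}{2j+1}=\operatorname{artanh}s .
\]

\smallskip\noindent\emph{Step 5: sharpness.}
Fix $c\ge0$ and let $\mu\to\infty$. Then $m/\mu\to1$, and~\eqref{eq:alg} gives
\[
 \ell=z+\frac{cz}{2\mu^2}+o(\mu^{-2}),\qquad t=\frac{\sqrt{c_z}+o(1)}{\mu}.
\]
Also $\PP(X\le0)=o(\mu^{-2})$. Expanding $\Phi(t-\ell)+\Phi(-t-\ell)$ yields
\begin{equation}\label{eq:sharp}
 1-\PP(\mathcal A)=\alpha+z\phi(z)\,\frac{c_z-c}{\mu^2}+o(\mu^{-2}).
\end{equation}
If $c<c_z$, this exceeds $\alpha$ for large $\mu$. \qed

\subsection*{S2.2\; The bound with the unbiased variance}

The case $h=0$ is immediate. Otherwise scale so that $\Var(Q)=1$, and put $v=\frac12\tr H^2$. Then $v\le1$, $h\le\sqrt2$ and $\EE G=1+v$. Apply Lemma~\ref{lem:loc} to the three polynomials $Q$, $Q^2$ and $G$, and condition on $(x,B)$.

Now $Q$ is a quadratic polynomial in $\xi\in\mathbb R^3$ with mean zero, variance one and Hessian norm at most $h$. Its linear coefficient has length at most one. After a rotation of $\xi$,
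\[
 |Q|\le|\xi_1|+\tfrac12h(|\xi|^2+3).
\]
Next, $\nabla Q=g+HB\xi$, where $g=a+Hx$ and $|g|^2+\|HB\|_F^2=1+v$. Since $\|HB\|_F^2\le3h^2$,
\[
 \sqrt G\ge\sqrt{1+v}-h(|\xi|+\sqrt3).
\]
On $[\sqrt v,\sqrt{1+v}]$, the function $y\mapsto\sqrt{y^2-v}$ is concave and rises from $0$ to $1$. Its chord has slope $\sqrt{1+v}+\sqrt v\le1+\sqrt2$. Hence
\[
 (G-v)_+^{1/2}\ge1-(1+\sqrt2)\,h\,(|\xi|+\sqrt3).
\]

Use $(1+\sqrt2)z|\xi|\le|\xi|^2/2+3z^2$, and put $A=3z^2+4.2z+1.5$. The event in (ii) then implies
\[
 \xi_2^2+\xi_3^2>C-A-\xi_1^2+(z-|\xi_1|)/h .
\]
For every real $u$ we have $\PP(\xi_2^2+\xi_3^2>u)\le e^{-u/2}$. The probability of the event is therefore at most
\begin{align*}
 &\PP(|\xi_1|>z+h/2)+\frac{e^{-(C-A)/2}}{\sqrt{2\pi}}\int_{|y|\le z+h/2}e^{(|y|-z)/(2h)}\,dy\\
 &\qquad\le\alpha-h\,\phi(z+0.71)+\frac{4he^{1/4}}{\sqrt{2\pi}}\,e^{-(C-A)/2}.
\end{align*}
This is at most $\alpha$ when $C\ge A+(z+0.71)^2+2\log4+\frac12$. The stated bound on $C$ implies this condition. \qed

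\section{Proof of Proposition~\ref{prop:lim} (Joint Limits)}

Let $e_j$ be orthonormal eigenfunctions of $W$; their dependence on $n$ is suppressed. Pass to a subsequence on which $v_n$ and every $h_{nj}$ converge. Fatou's lemma gives $v_0\ge0$. Let $J_\infty\in\{0,1,\ldots,\infty\}$ be the number of nonzero limits $h_j$. Pass to a further subsequence on which $a_{nj}=\langle f,e_j\rangle\to a_j$ for each $j\le J_\infty$. Set $a_j=0$ for $j>J_\infty$, and put
\[
 a_0^2=1-v-\sum_{j\ge1}a_j^2+v_0 .
\]
This is nonnegative by Bessel's inequality, and it makes $\Var(Q)=1$.

\smallskip\noindent\emph{Step 1: splitting the kernel.}
If $h_{nj}\ne0$, then $e_j=We_j/h_{nj}$ is centered and $e_j^2\le\kappa/h_{nj}^2$. Thus $\EE e_j^4=o(n)$ for each fixed $j\le J_\infty$. By Chebyshev's inequality, the empirical Gram matrix of finitely many such $e_j$ converges in probability to the identity.

Choose integers $J_n\uparrow J_\infty$ so slowly that
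\[
 \sum_{j\le J_n}(h_{nj}-h_j)^2\to0,\qquad
 \delta_n^{1/2}\sum_{j\le J_n}|h_{nj}|^{-1}\to0 .
\]
Put $w^\circ=w-\sum_{j\le J_n}h_{nj}\,e_j\otimes e_j$, with associated $W^\circ$ and $\kappa^\circ$. Then $\|w^\circ\|^2\to2v_0$. Also $\|W^\circ\|_{\mathrm{op}}\to0$, either because $J_\infty<\infty$ or because $h_{nj}^2\le2/j$.

Moreover $\kappa^\circ\le\kappa$ and
\[
 \|w^\circ\|_{L^4}\le\|w\|_{L^4}+\|\kappa\|\sum_{j\le J_n}|h_{nj}|^{-1}=o(\sqrt n).
\]
So $w^\circ$ also satisfies Assumption~\ref{a:mom}. Finally, the tail $t_{nJ}=\sum_{J<j\le J_n}h_{nj}^2$ satisfies
\begin{equation}\label{eq:tail}
 \lim_{J\uparrow J_\infty}\limsup_n t_{nJ}=0 .
\end{equation}

\smallskip\noindent\emph{Step 2: the small eigenvalues contribute an independent normal term.}
Let $\zeta_i^\circ=n^{-1/2}\sum_{l\le i}w^\circ(\cdot,O_l)$. For deterministic $u$ with $\|u\|=O(1)$,
\begin{equation}\label{eq:bulk}
 \max_{i\le n}\EE\Bigl|\,\|u+\zeta_i^\circ\|^2-\|u\|^2-\frac in\|w^\circ\|^2\Bigr|\to0 .
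\end{equation}
To see this, expand the square. The cross term, the centered diagonal sum and the off-diagonal sum have mean zero. Their variances are at most $4\|W^\circ u\|^2$, $\EE\kappa^2/n$ and $2\tr(W^\circ)^4$, all of which vanish.

Let $u$ be a fixed linear combination of $f$ and finitely many $e_j$ with $j\le J_\infty$, and let $s\in\mathbb R$. Consider the martingale differences $n^{-1/2}\{u(O_i)+s\zeta^\circ_{i-1}(O_i)\}$. By~\eqref{eq:bulk}, applied to the kernel $sw^\circ$, their conditional variances sum to $\|u\|^2+s^2v_0+o_P(1)$. Their fourth moments sum to $o(1)$, because $\EE u^4=o(n)$ and
\begin{equation}\label{eq:four}
 \EE\zeta^\circ_{i-1}(O_i)^4\le3\EE\kappa^2+n^{-1}\EE(w^\circ)^4=o(n).
\end{equation}

A martingale with these two properties is asymptotically normal, with variance equal to the limit of the conditional variance sum (Hall and Heyde, 1980, Chapter~3). By the Cram\'er--Wold device, the variables
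\[
 n^{-1/2}\sum_if(O_i),\qquad Z_{nj}:=n^{-1/2}\sum_ie_j(O_i),\qquad n^{-1}\sum_{i<l}w^\circ(O_i,O_l)
\]
are jointly asymptotically normal. In the limit, the last has variance $v_0$ and is independent of the others.

\smallskip\noindent\emph{Step 3: the estimator and its gradient.}
For fixed $j\le J_\infty$, the $j$th eigenfunction contributes $\frac12h_{nj}(Z_{nj}^2-1)+o_P(1)$ to the quadratic part of $L_n/\sigma_n$. The indices $J<j\le J_n$ together contribute variance at most $t_{nJ}/2$.

Put $\zeta=n^{-1/2}\sum_lw(\cdot,O_l)$. By orthogonality,
\[
 \|f+\zeta\|^2=\|f+\zeta_n^\circ\|^2+\sum_{j\le J_n}\bigl(2a_{nj}h_{nj}Z_{nj}+h_{nj}^2Z_{nj}^2\bigr).
\]
The first term tends in probability to $1-v+2v_0$, by~\eqref{eq:bulk}. The terms with $j>J$ have total $L^1$ norm at most $2\sqrt{t_{nJ}}+t_{nJ}$. Step~2 and~\eqref{eq:tail} now give
\[
 (L_n/\sigma_n,\ \|f+\zeta\|^2)\Rightarrow(Q,\ G+v_0).
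\]

\smallskip\noindent\emph{Step 4: the jackknife.}
Let $\zeta^{(-i)}$ omit the $i$th summand of $\zeta$, and put $Y_i=\{f(O_i)+\zeta^{(-i)}(O_i)\}^2$. Then $\sum_ig_i^2/\sigma_n^2=n^{-1}\sum_iY_i$. Since $\sum_ig_i=O_P(\sigma_n)$, Assumption~\ref{a:exp}(b) gives
\[
 \VJK/\sigma_n^2=n^{-1}\sum_iY_i+o_P(1).
\]

The variable $X_i=Y_i-\|f+\zeta^{(-i)}\|^2$ has mean zero given the other observations. As in~\eqref{eq:four}, $\EE X_i^2=o(n)$. For $l\ne i$, define $Y_i^{(-l)}$ and $X_i^{(-l)}$ by omitting the $l$th summand as well. The conditional centering gives
\[
 |\EE X_iX_l|=\bigl|\EE(X_i-X_i^{(-l)})(X_l-X_l^{(-i)})\bigr|\le\EE(Y_i-Y_i^{(-l)})^2 .
\]
Expanding the square bounds the right side by
\[
 8n^{-1}\EE\{Y_i^{(-l)}\kappa(O_i)\}+2n^{-2}\EE w^4,
\]
which is $o(1)$ by Cauchy--Schwarz. Hence $n^{-1}\sum_iX_i\toP0$. Since $\EE\|\zeta-\zeta^{(-i)}\|^2\le2/n$, we conclude that $\VJK/\sigma_n^2=\|f+\zeta\|^2+o_P(1)$. With Step~3 and Assumption~\ref{a:exp}(a), this proves the joint convergence.

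\smallskip\noindent\emph{Step 5: the eigenvalues.}
Let $K$ be the matrix with zero diagonal and entries $w(O_i,O_l)/n$. Assumption~\ref{a:exp}(c) says that $\|\widehat H/\sigma_n-K\|_F\toP0$. The statistic $\|K\|_F^2$ has mean $(1-1/n)\|w\|^2$ and variance $O(\delta_n)$. This gives the limit of $\sum_j\hat\lambda_j^2$.

Sorting closed walks of length four by their repeated indices gives
\begin{equation}\label{eq:trace}
 \EE\tr K^4\le\tr W^4+2n^{-1}\EE\kappa^2+n^{-2}\EE w^4 .
\end{equation}
Split $K$ into three parts according to Step~1.
\begin{itemize}[noitemsep]
\item The part from $w^\circ$ has operator norm $o_P(1)$, by~\eqref{eq:trace} applied to $w^\circ$.
\item The part from $J<j\le J_n$ has expected squared Frobenius norm at most $t_{nJ}$.
\item The part from $j\le J$ is $\sum_{j\le J}h_{nj}y_jy_j^\top$ with its diagonal removed, where $y_j=(e_j(O_i)/\sqrt n)_i$. These vectors are asymptotically orthonormal. The diagonal has Frobenius norm $o_P(1)$ because $\EE e_j^4=o(n)$.
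\end{itemize}
Each singular value is $1$-Lipschitz in the operator norm. Together with~\eqref{eq:tail}, this gives $|\hat\lambda_j|/\sigma_n\toP|h_j|$. \qed

\section{Proofs of the Consistency and Coverage Results}

It suffices to argue along the subsequences of Proposition~\ref{prop:lim}. Theorem~\ref{thm:gauss} extends to the limits $(Q,G)$ found there: truncate the series and apply the portmanteau theorem to the strict inequalities.

For each $c$, the variable $Q^2-z^2(G+ch_1^2)$ has no atom. Indeed, if $h_1\ne0$ it is a quartic polynomial in $Z_1$ given the other coordinates. If $h_1=0$ it equals $Z_0^2-z^2$.

\subsection*{S4.1\; Variance consistency (Theorem~\ref{thm:var})}

The limit $G+v_0$ has mean $1+v$, and it is identically one if $v=0$. This proves (i).

The limit of $\VBC/\sigma_n^2$ is $G-\frac12\sum_jh_j^2$. If $h_1=0$, this equals one and $Q$ is standard normal. If $h_1\ne0$, it is not constant. In that case $Q$ also has a non-normal independent summand. By Cram\'er's theorem, independent summands of a normal variable are normal, so $Q$ is not normal. This proves (ii). \qed

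\subsection*{S4.2\; Non-estimability (Proposition~\ref{prop:imp})}

Take a subsequence with $h_{n1}\to h_1\ne0$ and $\langle f,e_1\rangle\to a_1$. As in S3, $\EE e_1^4=o(n)$. Put $T_n=(n\EE e_1^4)^{1/4}=o(\sqrt n)$, and let $e$ be the centered version of $e_1\mathbf 1\{|e_1|\le T_n\}$. Then $\|e-e_1\|^2\le\EE e_1^4/T_n^2\to0$.

For fixed $t$, let $dP_1=(1+te/\sqrt n)\,dP_0$. This density tends to one uniformly. The likelihood ratio of the sample has second moment at most $\exp(t^2)$, which gives contiguity.

Under $P_1$, the first Hoeffding kernel of $L_n/\sigma_n$, normalized like $f$, is the centered version of $f+(1-1/n)\,t\,We$. The second kernel differs from $w$ by $O(n^{-1/2})$ in $L^2$. Hence
\[
 \Var_{P_1}(L_n)/\sigma_n^2\to1+2ta_1h_1+t^2h_1^2 .
\]
Choose $t$ so that this limit exceeds one. A ratio-consistent statistic under $P_0$ equals $\sigma_n^2\{1+o_P(1)\}$. By contiguity the same holds under $P_1$, where the statistic is therefore inconsistent. \qed

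\subsection*{S4.3\; The curvature-adjusted interval (Theorem~\ref{thm:main})}

\emph{Validity.} Proposition~\ref{prop:lim} gives $\VCA=O_P(\sigma_n^2)$ and $\tau_n^2\VJK/\sigma_n^2\toP0$. Each fixed $j$ with $h_j\ne0$ is therefore excluded from $\widehat B$ with probability tending to one. It follows that $(\widehat B/\sigma_n^2-v_0)_+\toP0$, so
\[
 \VCA/\sigma_n^2\ge\VJK/\sigma_n^2-v_0+c_zh_1^2-o_P(1).
\]
The right side converges to $G+c_zh_1^2$ jointly with the estimator. The upper limit of the noncoverage probability is thus at most $\PP\{Q^2\ge z^2(G+c_zh_1^2)\}$. By Theorem~\ref{thm:gauss}(i) and the absence of atoms, this is at most $\alpha$.

\smallskip\noindent\emph{Exactness.} Here $h_{n1}\to0$. Hence $\VBC/\sigma_n^2\toP1$, $\hat\lambda_1=o_P(\sigma_n)$, and $\VJK\ge\sigma_n^2/4$ with probability tending to one.

Let $\hat s_j=|\hat\lambda_j|/\sigma_n$, and let $s_j$ be the ordered singular values of $K$. If $\hat s_j>\tau_n/2$, then either $\hat s_j\le2(\hat s_j-s_j)$, or $s_j\ge\hat s_j/2>\tau_n/4$. Mirsky's inequality states that $\sum_j(\hat s_j-s_j)^2\le\|\widehat H/\sigma_n-K\|_F^2$. Therefore
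\[
 \sum_j\hat s_j^2\,\mathbf 1\{\hat s_j>\tau_n/2\}
 \le4\|\widehat H/\sigma_n-K\|_F^2+64\,\tau_n^{-2}\tr K^4=o_P(1),
\]
by~\eqref{eq:trace} and $\rho_n=o(\tau_n^2)$. Thus $\VCA=\VBC+o_P(\sigma_n^2)$. Theorem~\ref{thm:var} and Slutsky's theorem complete the proof of (ii).

\smallskip\noindent\emph{Sharpness.} Let $O_i=\vartheta+\varepsilon_i$, with $\varepsilon_i$ standard normal and $\vartheta=\mu/\sqrt n$. Estimate $\Psi_0=\vartheta^2/2$ by $\bar O^2/2-1/(2n)$, holding the last term fixed under deletion. Lemma~\ref{lem:suff} applies with $\psi_n=\vartheta\varepsilon$, $k_n=\varepsilon\varepsilon'$ and $d_n=\varepsilon^2/2$, and $\delta_n=O(1/n)$.

The kernel has rank one, so $v_0=0$ and $\widehat B=o_P(\sigma_n^2)$. Proposition~\ref{prop:lim} gives
\begin{equation}\label{eq:example}
 \bigl(n(\Ph-\Psi_0),\ n^2\VJK,\ n|\hat\lambda_1|\bigr)\Rightarrow
 \bigl(\mu\xi+\tfrac12(\xi^2-1),\ (\mu+\xi)^2,\ 1\bigr).
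\end{equation}
With weight $c$, the limiting coverage is $\PP(\mathcal A)$. By~\eqref{eq:sharp}, this is below $1-\alpha$ if $c<c_z$ and $\mu$ is large. \qed

\subsection*{S4.4\; Theorem~\ref{thm:free} and Proposition~\ref{prop:worst}}

For Theorem~\ref{thm:free}, $\hat r/\sigma_n$ converges jointly with the estimator to
\[
 z\Bigl(G-\frac12\sum_jh_j^2\Bigr)_+^{1/2}+(4z^2+6z+6)|h_1| .
\]
If $h_1=0$, this equals $z$ and $Q$ is standard normal. By Theorem~\ref{thm:var}, that is the only case under the central limit theorem. If $h_1\ne0$, the event that $|Q|$ is at least the displayed radius is contained in the event of Theorem~\ref{thm:gauss}(ii) with $C=4z^2+5.7z+5.3$. The portmanteau theorem gives the coverage bound.

For Proposition~\ref{prop:worst}, combine~\eqref{eq:needle} with~\eqref{eq:accept} at $c=0$. Each component of the mixture with $h'\ne0$ has coverage at least $\pi(z)$. Components with $h'=0$ have coverage at least $1-\alpha$, and $1-\alpha\ge\pi(z)$ by~\eqref{eq:sharp}. Hence $\PP(Q^2>z^2G)\le1-\pi(z)$, first in finite dimension and then by truncation. Since $v_0\ge0$ and there are no atoms, the lower bound follows. The sequences in~\eqref{eq:example} show that it cannot be improved. \qed

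\section{Verification of the Expansion}

\subsection*{S5.1\; Proof of Lemma~\ref{lem:suff}}

The terms $r_S$ are negligible in all three parts, so we drop them. Part (a) follows from the bias condition and from $\Var\{n^{-2}\sum_id_n(O_i)\}\le\EE d_n^2/n^3$.

Put $\psi_i=\psi_n(O_i)$, $A=\sum_i\psi_i$, and
\[
 R=\sum_{i<j}k_{ij}+\sum_id_n(O_i),\qquad R_i=\sum_{j\ne i}k_{ij}+d_n(O_i).
\]
Taking differences gives, with deterministic coefficients,
\begin{align*}
 \Ph-\Ph^{(-i)}&=\frac{\psi_i}{n-1}+\frac{R_i}{(n-1)^2}+O(n^{-2})A+O(n^{-3})R,\\
 \widehat H_{ij}&=\frac{k_{ij}}{(n-2)^2}+O(n^{-2})(\psi_i+\psi_j)+O(n^{-3})(R_i+R_j)+O(n^{-3})A+O(n^{-4})R .
\end{align*}
In units of $\sigma_n^2$, the second moments of $\psi_i$, $A$, $k_{ij}$, $d_n$, $R_i$ and $R$ are respectively
\[
 O(n),\quad O(n^2),\quad O(n^2),\quad o(n^3),\quad O(n^3),\quad o(n^5).
\]
Substitution shows that the sums in (b) and (c) have expectation $o(\sigma_n^2)$. \qed

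\subsection*{S5.2\; Proof of Proposition~\ref{prop:group}}

For distinct groups $I$ and $I'$, define
\[
 \tilde\psi(I)=\frac1M\sum_{i\in I}\psi_n(O_i),\qquad
 \tilde k(I,I')=\frac1{M^2}\sum_{i\in I,\,j\in I'}k_{ij},\qquad
 \tilde d(I)=\frac1{M^2}\sum_{i<j,\ i,j\in I}k_{ij}.
\]
For $J\ge4$, every fit that omits at most two groups has the form in Lemma~\ref{lem:suff}, with $J$ in place of $n$ and $\theta_n=\Psi_0$. Since $\|\tilde\psi\|^2=\|\psi_n\|^2/M$ and $\|\tilde k\|^2=\|k_n\|^2/M^2$, the scale $\sigma_n$ is unchanged. Also $\EE\tilde d=0$ and $\EE\tilde d^2\le J^2\sigma_n^2$. By a union bound, all residuals are at most $\epsilon_n\sigma_n=o(\sigma_n/J)$ outside an event of probability $O(J^2\epsilon_n)$. Lemma~\ref{lem:suff} now gives Assumption~\ref{a:exp}.

The normalized group kernel has the same nonzero eigenvalues as $W$, with eigenfunctions $M^{-1/2}\sum_{i\in I}e_j(O_i)$. For i.i.d.\ centered elements $X_i$ of a Hilbert space,
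\[
 \EE\Bigl\|M^{-1/2}\sum_{i\le M}X_i\Bigr\|^4\le3(\EE\|X_1\|^2)^2+M^{-1}\EE\|X_1\|^4 .
\]
Applying this bound, twice in the case of $\tilde w$, gives
\[
 \EE\tilde f^4\le3+\frac{\EE f^4}{M},\qquad
 \EE\tilde\kappa^2\le12+\frac{\EE\kappa^2}{M},\qquad
 \EE\tilde w^4\le3\EE\tilde\kappa^2+\frac{3\EE\kappa^2}{M}+\frac{\EE w^4}{M^2}.
\]
Dividing by $J$, $J$ and $J^2$ shows that the Lyapunov quantity for the groups is $O(\delta_n+1/J)$. \qed

\end{document}
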